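# Critical Restricted Isometry Constants for Vector-Valued Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For scalar signals, any bound $\delta_{2k}\le\delta<1$ guarantees that $\ell_q$ minimization finds every $k$-sparse solution once $q$ is below a number depending only on $\delta$. We ask which bounds have this property when the entries of the signal lie in a Banach space. For Banach lattices and for orthogonally invariant matrix norms, either every $\delta<1$ does or no $\delta>0$ does. In contrast, for each $\delta_0\in(0,1)$ we construct a Banach space for which the answer is exactly $\delta<\delta_0$. In particular, there is a space in which the condition $\delta_{2k}<1/2$ of Lai and Liu is sharp.

## 1 Introduction

Consider an under-determined system $\Phi\mathbf x=\mathbf b$, where $\Phi$ is a real $m\times n$ matrix and the entries of $\mathbf x=(x_1,\dots,x_n)$ lie in a real Banach space $X$. We call $\mathbf x$ $k$-sparse if at most $k$ of its entries are nonzero. To find a sparse solution, one chooses $q\in(0,1]$ and solves

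$$\min\{\|\widetilde{\mathbf x}\|_q^q:\ \Phi\widetilde{\mathbf x}=\mathbf b,\ \widetilde{\mathbf x}\in X^n\},\qquad \|\mathbf x\|_q=\Big(\sum_i\|x_i\|_X^q\Big)^{1/q}.\tag{1}$$

When $X$ is $\mathbb R^r$ with some norm, this is the problem of multiple measurement vectors. We say that $\Phi$ has *$(k,q)$-recovery over $X$* if every $k$-sparse $\mathbf x\in X^n$ is the unique minimizer of (1) with $\mathbf b=\Phi\mathbf x$. The usual sufficient conditions involve the following constants from [4].

**Definition 1** *The restricted isometry constant $\delta_k=\delta_k(\Phi)$ is the least $\delta\geq0$ such that $(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2$ for all $k$-sparse $v\in\mathbb R^n$.*

**Theorem 1 ([11] for $\delta<1/2$, [16] for $\delta<1$)** *For each $\delta<1$ there is $q_0>0$, depending only on $\delta$, such that $\delta_{2k}\le\delta$ implies $(k,q)$-recovery over $\mathbb R$ for all $q<q_0$.*

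The scalar bounds are now known exactly. Zhang and Li [20] found the optimal bound on $\delta_{2k}$ for each $q$, matching the examples of Davies and Gribonval [8]. For $q=1$ and $t\ge4/3$, Cai and Zhang [3] proved the sharp condition $\delta_{tk}<\sqrt{(t-1)/t}$. Thus any constant below $1$ suffices if one lowers $q$ or raises the order.

Lai and Liu remark in [11] that their theorem extends to multiple measurement vectors. For the Euclidean norm, vector and scalar recovery are in fact equivalent [12]. Other norms have been treated under coherence-type conditions [5], [19]. Guarantees in arbitrary Banach spaces, weaker than those in Hilbert spaces, appear in [1].

For scalars, the number $1/2$ in [11] comes only from the method of proof. We ask whether there is a norm for which it is the true limit.

**Definition 2** *The critical constant $\delta_*(X)$ is the supremum of those $\delta\in[0,1)$ for which there is $q_0=q_0(X,\delta)>0$ such that, for all $k$ and $\Phi$, the bound $\delta_{2k}(\Phi)\le\delta$ implies $(k,q)$-recovery over $X$ for all $q<q_0$.*

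As in Theorem 1, $q_0$ may not depend on $k$ or $\Phi$ (see Remark 4.1). The results above give $\delta_*=1$ for Hilbert spaces. We also consider the error bound

$$\|\mathbf x-\mathbf x^q\|_q^q\le C\min_{|T|\le k}\|\mathbf x-\mathbf x_T\|_q^q\qquad\text{for all }\mathbf x\in X^n.\tag{2}$$

Here $\mathbf x_T$ agrees with $\mathbf x$ on $T$ and vanishes elsewhere, and $\mathbf x^q$ is any minimizer of (1) with $\mathbf b=\Phi\mathbf x$. A *decoder* is an arbitrary map $\Delta:X^m\to X^n$. It satisfies (2) if (2) holds with $\Delta(\Phi\mathbf x)$ in place of $\mathbf x^q$.

Our main result is that every number in $(0,1)$, and in particular $1/2$, is a critical constant.

**Theorem 2** *For each $\delta_0\in(0,1)$ there is a separable reflexive Banach space $X$ with $\delta_*(X)=\delta_0$. More precisely:*

*(i) For each $\delta<\delta_0$ there are $q_0>0$ and $C$ such that $\delta_{2k}\le\delta$ implies $(k,q)$-recovery over $X$ and (2) for all $q<q_0$.*

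*(ii) For each $\delta<\delta_0$ there is an integer $t$ such that $\delta_{tk}\le\delta$ implies $(k,1)$-recovery over $X$ and (2) with $q=1$ and $C=6$.*

*(iii) For every $q\in(0,1]$, every integer $t\ge2$ and every $C$, there are $k$ and $\Phi$ with $\delta_{tk}\le\delta_0$ such that $(k,q)$-recovery over $X$ fails and no decoder satisfies (2).*

Over this space the barrier $\delta_0$ cannot be passed by lowering $q$, by raising the order by a constant factor, or by changing the decoder. The critical constant has a similar meaning for every space.

**Theorem 3** *Let $X$ be a Banach space. If $\delta<\delta_*(X)$, the conclusion of Theorem 2(i) holds. If $\delta_*(X)<\delta<1$, then for every $q\in(0,1]$ and every $C$ there are $k$ and $\Phi$ with $\delta_{2k}\le\delta$ for which no decoder satisfies (2). Isomorphic spaces have the same critical constant.*

Two classical families of spaces give only the values $0$ and $1$. Recall that $X$ has cotype 2 if $(\sum\|x_i\|^2)^{1/2}\le C\,\mathbb E\|\sum\xi_ix_i\|$ for all finite families $(x_i)$, where the $\xi_i$ are independent random signs.

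**Theorem 4** *If $\delta_*(X)>0$, then $X$ has cotype 2. Furthermore:*

*(i) If $X$ is a Banach lattice, then $\delta_*(X)=1$ if $X$ has cotype 2, and $\delta_*(X)=0$ otherwise.*

*(ii) Let $X$ be the completion of the finitely supported infinite real matrices under a norm that depends only on the singular values. Then $\delta_*(X)=1$ if this norm is equivalent to the Frobenius norm, and $\delta_*(X)=0$ otherwise.*

The spaces in Theorem 2 are sums of random quotients, a method that goes back to Gluskin [9] and Szarek [17]. The new ingredient is a quotient by a subspace that leans, by a prescribed amount, toward one eigenspace of a block Hadamard matrix. We collect some facts about matrices in §2, prove the theorems in §3, and close with remarks in §4.

## 2 Preliminary Results

We write $\Phi_T$ for the submatrix with columns in $T$ and $\|\cdot\|_F$ for the Frobenius norm. The first three lemmas are of a standard kind (compare [14] for the first). We include their short proofs.

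**Lemma 1** *If $\delta_k(\Phi)\le\delta<1$, then for every $v\in\mathbb R^n$,*

$$\sqrt{1-\delta}\,\|v\|_2-\frac{2\|v\|_1}{\sqrt k}\le\|\Phi v\|_2\le\sqrt{1+\delta}\,\|v\|_2+\frac{2\|v\|_1}{\sqrt k}.$$

**Proof.** Write $v=v^0+v^1+\cdots$, where $v^0$ holds the $k$ largest entries in absolute value, $v^1$ the next $k$, and so on. Since $\|v^{l}\|_2\le\|v^{l-1}\|_1/\sqrt k$, we have $\sum_{l\ge1}\|v^l\|_2\le\|v\|_1/\sqrt k$. Apply Definition 1 to each piece, and use the triangle inequality and $\sqrt{1-\delta}+\sqrt{1+\delta}\le2$. ■

**Lemma 2** *For $2\le s\le s'$, we have $\delta_{s'}\le\big(1+2\frac{s'-s}{s-1}\big)\delta_s$.*

**Proof.** We may assume $s'\le n$. Let $B=\Phi^\top\Phi-I$, and let $D$ be its diagonal part. Let $v$ be a unit vector supported in a set of size $s'$, and let $S$ be a uniformly random subset of that set of size $s$. With $p_1=s/s'$ and $p_2=p_1(s-1)/(s'-1)$,

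$$\mathbb E\langle v_S,Bv_S\rangle=p_2\langle v,Bv\rangle+(p_1-p_2)\langle v,Dv\rangle .$$

The left side is at most $p_1\delta_s$ in absolute value, and $|\langle v,Dv\rangle|\le\delta_s$. Hence $|\langle v,Bv\rangle|\le(2p_1/p_2-1)\delta_s$. ■

**Lemma 3** *Let $\delta_s(\Phi)\le\delta<1$ and $|T|<s$. Let $\Pi$ be the orthogonal projection whose kernel is the range of $\Phi_T$, and put*

$$\Psi=\Pi\Phi_{T^c},\qquad W=-\Phi_T^\dagger\Phi_{T^c},$$

*where $\dagger$ denotes the pseudo-inverse. Then $\delta_{s-|T|}(\Psi)\le\delta$, and every $h\in X^n$ with $\Phi h=0$ satisfies $\Psi h_{T^c}=0$ and $h_T=Wh_{T^c}$. If $s=2k$ and $|T|\le k$, then for all $v\in\mathbb R^{T^c}$,*

$$\|Wv\|_2\le c_\delta\Big(\|\Psi v\|_2+\frac{\|v\|_1}{\sqrt k}\Big),\qquad c_\delta=\frac5{1-\delta}.\tag{3}$$

**Proof.** We have $\|\Psi v\|_2=\min_u\|\Phi_Tu+\Phi_{T^c}v\|_2$, which gives the bound on $\delta_{s-|T|}(\Psi)$. The two identities follow by applying $\Pi$ and $\Phi_T^\dagger$ to $\Phi h=0$. For (3), Lemma 1 applied to $\Phi_{T^c}$ and to $\Psi$ gives

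$$\sqrt{1-\delta}\,\|Wv\|_2\le\|\Phi_{T^c}v\|_2\le\sqrt2\|v\|_2+\frac{2\|v\|_1}{\sqrt k},\qquad \sqrt{1-\delta}\,\|v\|_2\le\|\Psi v\|_2+\frac{2\|v\|_1}{\sqrt k}.$$

Substitute the second inequality into the first. ■

The next lemma supplies the subspace for our quotient.

**Lemma 4** *Let $0<\delta_0<1$ and $0<\varepsilon\le\delta_0/10$. Let $L$ be a sufficiently large integer, depending on $\varepsilon$, and let $N$ be a sufficiently large multiple of $L$. For every symmetric orthogonal $N\times N$ matrix $U$ of trace zero, there is a matrix $\Phi_0$ with $N$ columns and row space $Z$ such that*

*(a) $\delta_{N/L}(\Phi_0)\le\delta_0$;*

*(b) $\langle z,Uz\rangle\ge(\delta_0-3\varepsilon)\|z\|_2^2$ for all $z\in Z$;*

*(c) $\|z_S\|_2\le\varepsilon\|z\|_2$ for all $z\in Z$ and $|S|\le N/L$.*

**Proof.** By [7, Theorem II.13], the singular values of a $P\times p$ standard Gaussian matrix, $p\le P$, lie within $\sqrt p+u$ of $\sqrt P$ with probability at least $1-2e^{-u^2/2}$. Put $\eta=\varepsilon/6$. If $p\le\eta^2P$, the squared singular values therefore lie in $[(1-\varepsilon)P,(1+\varepsilon)P]$ with probability at least $1-2e^{-\eta^2P/2}$.

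Let $m=\lfloor\eta^2N/2\rfloor$, and let $G$ be an $m\times N$ standard Gaussian matrix. Put

$$\theta=\delta_0-2\varepsilon,\qquad M=(I+\theta U)^{1/2},\qquad \Phi_0=m^{-1/2}GM .$$

The projections $Q_\pm=(I\pm U)/2$ have rank $N/2$. We apply the Gaussian estimate to the two matrices $Q_\pm G^\top$, viewed as maps into the ranges of $Q_\pm$. We also apply it to the restriction of $G$ to each subspace $M\mathbb R^S$ with $|S|=N/L$. For large $L$ and $N$ we have $N/L\le\eta^2m$, and the total probability of failure is at most

$$4e^{-\eta^2N/4}+2(eL)^{N/L}e^{-\eta^2m/2}<1 .$$

Fix $G$ for which all these estimates hold.

If $v$ is an $N/L$-sparse unit vector, then $\|\Phi_0v\|_2^2$ lies between $(1-\varepsilon)(1-\theta)$ and $(1+\varepsilon)(1+\theta)$. This gives (a).

A nonzero $z\in Z$ has the form $z=MG^\top y$, and $\|Q_\pm z\|_2^2=(1\pm\theta)\|Q_\pm G^\top y\|_2^2$. Hence

$$\frac{\|Q_+z\|_2^2}{\|Q_-z\|_2^2}\ge\frac{(1+\theta)(1-\varepsilon)}{(1-\theta)(1+\varepsilon)},\qquad\text{so}\qquad\frac{\langle z,Uz\rangle}{\|z\|_2^2}\ge\frac{\theta-\varepsilon}{1-\theta\varepsilon}\ge\delta_0-3\varepsilon .$$

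This is (b). Finally, $\|z\|_2^2\ge(1-\varepsilon)N\|y\|_2^2$, while (a) gives $\|z_S\|_2^2\le2m\|y\|_2^2\le\eta^2N\|y\|_2^2$. This proves (c). ■

## 3 Main Results and Proofs

We work with null space constants. For $0<q\le1$ and $0\le\delta<1$, let $\rho_X(q,\delta)\in[0,\infty]$ be the least $\rho$ such that

$$\|h_T\|_q\le\rho\|h_{T^c}\|_q\tag{4}$$

for all $k$, all $\Phi$ with $\delta_{2k}\le\delta$, all $h\in X^n$ with $\Phi h=0$, and all $|T|\le k$. Three familiar facts (see [6], [11]) hold over $X$ for a given $\Phi$ and $k$.

**(N1)** If (4) holds with $\rho<1$ for all null vectors $h$ and all $|T|\le k$, then $\Phi$ has $(k,q)$-recovery, and (2) holds with $C=2(1+\rho^q)/(1-\rho^q)$. Indeed, if $\|\mathbf x+h\|_q\le\|\mathbf x\|_q$, the triangle inequality for $\|\cdot\|_X^q$ gives $\|h_{T^c}\|_q^q\le\|h_T\|_q^q+2\|\mathbf x_{T^c}\|_q^q$. Combine this with (4).

**(N2)** If $\Phi$ has $(k,q)$-recovery, then (4) holds with $\rho=1$, because $h_T$ and $-h_{T^c}$ have the same measurements.

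**(N3)** If a decoder satisfies (2), then (4) holds with $\rho^q=C$. Indeed, $\mathbf x=0$ gives $\Delta(0)=0$, and then we take $\mathbf x=h$.

We first show that a finite null space constant becomes small when $\delta$ and $q$ are decreased.

**Lemma 5** *Suppose that $\rho_X(p,\delta)<\infty$ and $\delta'<\delta$. Then there are $C$ and $\lambda<1$ such that $\rho_X(q,\delta')\le C\lambda^{1/q}$ for all $q\le p$.*

**Proof.** Choose an integer $R\geq1$ with $(1+8/R)\delta'\le\delta$. Let $\delta_{2k}(\Phi)\le\delta'$ and $\Phi h=0$ with $h\ne0$. Order the indices so that $r_i=\|h_i\|_X$ is nonincreasing. We claim that

$$\sum_{i\le k}r_i^p\le C_1\sum_{j\ge(2+1/R)k}r_j^p,\tag{5}$$

with $C_1$ independent of $k$, $\Phi$ and $h$.

Suppose that $k\ge R$, and put $l=\lceil k/R\rceil\le2k/R$. Lemma 2 gives $\delta_{2k+2l}\le\delta$. Since $h\neq 0$, this forces $n>2k+2l$. Apply Lemma 3 with $T=\{l+1,\dots,l+2k\}$. The resulting $\Psi$ has $\delta_{2l}(\Psi)\le\delta$ and annihilates $h_{T^c}$. Therefore

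$$\sum_{i\le k}r_i^p\le R\sum_{i\le l}r_i^p\le R\,\rho_X(p,\delta)^p\sum_{j>2k+l}r_j^p .$$

Suppose that $k<R$, and put $S=\{1,\dots,2k\}$. Then $h_S=-\Phi_S^\dagger\Phi_{S^c}h_{S^c}$, and the entries of this matrix are at most $c=\sqrt{2/(1-\delta)}$ in absolute value. Hence $r_i^p\le c^p\sum_{j>2k}r_j^p$ for $i\le k$. As $2k+1\ge(2+1/R)k$, we obtain (5) in this case too.

Now put $\sigma^q=k^{-1}\sum_{j>k}r_j^q$ and $\lambda=R/(R+1)$. For $j\ge(2+1/R)k$ we have $r_j^q\le k\sigma^q/(j-k)\le\lambda\sigma^q$. The sum on the right of (5) is thus at most

$$(\lambda^{1/q}\sigma)^{p-q}\,k\sigma^q=k\sigma^p\lambda^{p/q-1}.$$

By the inequality between power means,

$$\Big(\frac1k\sum_{i\le k}r_i^q\Big)^{1/q}\le\Big(\frac1k\sum_{i\le k}r_i^p\Big)^{1/p}\le(C_1/\lambda)^{1/p}\lambda^{1/q}\sigma .$$

This is (4) for the $k$ largest entries, which is the worst case. ■

**Proof of Theorem 3.** In Lemma 5 we have $\rho_X(q,\delta')^q\le C^q\lambda\le(1+\lambda)/2$ for all small $q$. Together with (N1) and (N2), this proves the first assertion and the formula

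$$\delta_*(X)=\sup\{\delta:\ \rho_X(q,\delta)<\infty\text{ for some }q\in(0,1]\}.\tag{6}$$

The second assertion follows from (6) and (N3). The right side of (6) does not change when the norm is replaced by an equivalent one. ■

We now construct the building blocks of our space. Fix $\delta_0$, $\varepsilon$ and $L$ as in Lemma 4, and let $K\ge2$ be a power of $2$. Take a multiple $N$ of $L^2K^4$ that is large enough for Lemma 4 and satisfies $N/L\ge K^{10}$.

Divide $\{1,\dots,N\}$ into blocks of size $K^4$. Let $U$ be the block diagonal matrix that acts on each block as the normalized Walsh–Hadamard matrix. Then $U$ is symmetric and orthogonal, its trace is zero, and its entries are at most $K^{-2}$ in absolute value. Take $\Phi_0$ and $Z$ from Lemma 4, and put $k_0=N/L^2$ and $T_0=\{1,\dots,k_0\}$.

Let $E=\mathbb R^N/Z$, and write $[x]$ for the class of $x$. We give $E$ the norm

$$\|[x]\|_E=\min\{\|a\|_1+K\|b\|_2:\ x-a-b\in Z,\ a_{T_0}=0\}.\tag{7}$$

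This is a norm because it dominates the Euclidean distance from $x$ to $Z$. Over $E$, the matrix $\Phi_0$ has a highly concentrated null vector.

**Lemma 6** *Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. The vector $h=([e_1],\dots,[e_N])\in E^N$ satisfies $\Phi_0h=0$ and*

$$\|h_{T_0}\|_q\ge\tfrac12KL^{-2/q}\|h_{T_0^c}\|_q\qquad(0<q\le1).$$

**Proof.** Each entry of $\Phi_0h$ is the class of a row of $\Phi_0$, and so it is zero. Clearly $\|h_j\|_E\le1$ for $j\notin T_0$. Since $k_0/N=L^{-2}$, it remains to show that $\|h_i\|_E\ge K/2$ for $i\in T_0$.

Write $e_i=a+b+z$, with $z\in Z$ and with $a,b$ attaining the minimum in (7). Put $r=\|h_i\|_E/K$. Let $S$ consist of $i$ and the positions of the $K^2$ largest entries of $a$. Then $\|a_{S^c}\|_2\le\|a\|_1/K$.

The vector $u=e_i-a_S$ is supported in $S$. It has $u_i=1$ and $\|u-z\|_2\le r$. By Lemma 4(c),

$$\|u\|_2\le\|z_S\|_2+r\le\varepsilon(\|u\|_2+r)+r .$$

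Hence $r\ge(1-\varepsilon)/(1+\varepsilon)\ge1/2$. ■

The main step is to show that no matrix with a smaller restricted isometry constant, whatever its size, has such a null vector over $E$.

**Lemma 7** *Let $\gamma=\delta_0-\delta\ge14\varepsilon$, $\delta_{2k}(\Phi)\le\delta$ and $|T|\le k$. Let $\pi_j\in(0,1]$, $j\notin T$, satisfy $\sum\pi_j\le k$. Then every $h\in E^n$ with $\Phi h=0$ satisfies*

$$\sum_{i\in T}\|h_i\|_E^2\le C_0^2\sum_{j\notin T}\frac{\|h_j\|_E^2}{\pi_j},\qquad C_0=c_\delta\Big(10+\frac{52}\gamma\Big).\tag{8}$$

**Proof.** Take $\Psi$ and $W$ from Lemma 3, so that $\delta_k(\Psi)\le\delta$. If $h_{T^c}=0$, then $h=0$. Otherwise we scale $h$ so that the sum on the right of (8) equals $1$.

For $j\notin T$ write $h_j=[a_j+b_j]$, where $a_j,b_j$ attain the minimum in (7). Let $A$ and $B$ be the matrices with rows $a_j$ and $b_j$. The assumptions on $\pi$ and the Cauchy–Schwarz inequality give

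$$\sum_j\|a_j\|_1^2\le1,\qquad\sum_j\|a_j\|_1\le\sqrt k .\tag{9}$$

For $v\in\mathbb R^{T^c}$ put $|v|_\pi=(\sum v_j^2/\pi_j)^{1/2}$. Then $\|v\|_2\le|v|_\pi$ and $\|v\|_1\le\sqrt k\,|v|_\pi$. By Lemma 1 and (3),

$$\|\Psi v\|_2\le4|v|_\pi,\qquad\|Wv\|_2\le5c_\delta|v|_\pi .\tag{10}$$

Summing the squares over the columns of $B$, we get

$$\|\Psi B\|_F\le4/K,\qquad\|WB\|_F\le5c_\delta/K .\tag{11}$$

Since $\Psi h_{T^c}=0$, every row of $Y=\Psi(A+B)$ lies in $Z$. In Steps 1 to 3 we show that $Y$ is small.

*Step 1: removing the heavy blocks.* For each block $J$ of $U$, let $\mu_J=\sum_j\sum_{c\in J}|A_{jc}|$. By (9), $\sum_J\mu_J\le\sqrt k$. Call $J$ heavy if $\mu_J>\sqrt k/K^6$, and light otherwise. There are at most $K^6$ heavy blocks, so their union $S$ has at most $K^{10}\le N/L$ elements.

Let $A'$ be $A$ with the columns in $S$ replaced by zero. The matrix $Y-\Psi A'$ agrees with $Y$ on the columns in $S$ and with $\Psi B$ on the others. Lemma 4(c), applied to the rows of $Y$, and (11) give

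$$\|Y-\Psi A'\|_F\le\varepsilon\|Y\|_F+4/K .\tag{12}$$

*Step 2: the light blocks.* Put $Q_\pm=(I\pm U)/2$, $\alpha=\sqrt{1-\delta}$ and $\beta=\sqrt{1+\delta}$. Note that $\alpha+\beta\le2$ and $\alpha\beta\le1$.

The matrices $Q_\pm$ are block diagonal, with entries at most $1$ in absolute value. A column of $A'Q_\pm$ therefore vanishes if it belongs to a heavy block, and has $\ell_1$ norm at most $\mu_J$ if it belongs to a light block $J$. For either sign, the squared $\ell_1$ norms of the columns add up to at most

$$K^4\sum_{J\text{ light}}\mu_J^2\le k/K^2 .$$

Lemma 1, applied to each column, and Minkowski's inequality now give

$$\|\Psi A'Q_+\|_F\le\beta\|A'Q_+\|_F+\frac2K,\qquad\alpha\|A'Q_-\|_F\le\|\Psi A'Q_-\|_F+\frac2K .$$

Let $a_j'$ be the rows of $A'$. The bound on the entries of $U$ and (9) give

$$\|A'Q_+\|_F^2-\|A'Q_-\|_F^2=\sum_j\langle a_j',Ua_j'\rangle\le K^{-2}\sum_j\|a_j\|_1^2\le K^{-2}.$$

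Thus $\|A'Q_+\|_F\le\|A'Q_-\|_F+1/K$. Combining these three inequalities, we obtain

$$\alpha\|\Psi A'Q_+\|_F-\beta\|\Psi A'Q_-\|_F\le\frac{2\alpha+2\beta+\alpha\beta}K\le\frac5K .$$

By (12), it follows that

$$\alpha\|YQ_+\|_F-\beta\|YQ_-\|_F\le2\varepsilon\|Y\|_F+13/K .\tag{13}$$

*Step 3: the bias of $Z$.* Lemma 4(b), applied to the rows $y_i$ of $Y$, gives

$$\alpha^2\|YQ_+\|_F^2-\beta^2\|YQ_-\|_F^2=\sum_i\langle y_i,Uy_i\rangle-\delta\|Y\|_F^2\ge(\gamma-3\varepsilon)\|Y\|_F^2 .$$

Since $\alpha\|YQ_+\|_F+\beta\|YQ_-\|_F\le2\|Y\|_F$, the left side of (13) is at least $\frac12(\gamma-3\varepsilon)\|Y\|_F$. Hence $(\gamma-7\varepsilon)\|Y\|_F\le26/K$. As $7\varepsilon\le\gamma/2$, we conclude with (11) that

$$\|\Psi A\|_F\le\|Y\|_F+\frac4K\le\Big(\frac{52}\gamma+4\Big)\frac1K .\tag{14}$$

*Step 4: the entries in $T$.* For $i\in T$, the entry $h_i$ is the class of the $i$th row of $WA+WB$. Let $v$ be a column of $A$. By (3), we can write $Wv=v'+v''$, where $v'$ and $v''$ are multiples of $Wv$ and

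$$\|v'\|_2\le c_\delta\|v\|_1/\sqrt k,\qquad\|v''\|_2\le c_\delta\|\Psi v\|_2 .$$

Doing this for every column gives $WA=A_1+A_2$. The columns of $A_1$ in $T_0$ vanish, because those of $A$ do. In (7) we may therefore take the rows of $A_1$ for $a$ and the rows of $A_2+WB$ for $b$. By Minkowski's inequality, (9), (11) and (14),

$$\Big(\sum_{i\in T}\|h_i\|_E^2\Big)^{1/2}\le\sum_v\|v'\|_2+K\|A_2\|_F+K\|WB\|_F\le c_\delta\Big(1+\frac{52}\gamma+4+5\Big).$$

This is (8). ■

**Proof of Theorem 2.** For $\nu\ge1$ put $\varepsilon_\nu=\delta_0/(10\nu)$. Choose $L_\nu\ge\nu+1$ large enough for Lemma 4, and a power of two $K_\nu\ge L_\nu^\nu$. Let $E_\nu$ be the space (7) built with these parameters, and let

$$X=\Big(\bigoplus_{\nu\ge1}E_\nu\Big)_{\ell_2}.$$

As an $\ell_2$ sum of finite-dimensional spaces, $X$ is separable and reflexive.

We begin with (iii). For $\nu\ge t$, the matrix $\Phi_0$ attached to $E_\nu$ has $\delta_{tk_0}\le\delta_{L_\nu k_0}\le\delta_0$. Lemma 6 provides a null vector with entries in $E_\nu\subset X$ for which

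$$\|h_{T_0}\|_q/\|h_{T_0^c}\|_q\ge\tfrac12L_\nu^{\nu-2/q}.$$

For fixed $q$ this tends to infinity with $\nu$. Now (N2) and (N3) give (iii).

Next fix $\delta<\delta_0$. Lemma 7 applies, with the same $C_0$, to all but finitely many $E_\nu$. Each remaining $E_\nu$ is isomorphic to a Euclidean space. The second inequality in (10), applied to each coordinate, shows that it satisfies (8) with some larger constant, independent of $k$, $\Phi$, $T$ and $\pi$. Summing over $\nu$, we find that (8) holds over $X$ with a constant $C_2=C_2(X,\delta)$ in place of $C_0$.

Let $\delta_{2k}(\Phi)\le\delta$ and $\Phi h=0$ with $h\ne0$. Let $T$ index the $k$ largest entries of $h$. Delete the columns $j\notin T$ with $h_j=0$, and put $\pi_j=k\|h_j\|_X/\|h\|_1$ for the other $j\notin T$. These weights are admissible, so

$$\|h_T\|_2^2\le\frac{C_2^2}k\,\|h\|_1\|h_{T^c}\|_1 .\tag{15}$$

Since $\|h_T\|_1^2\le k\|h_T\|_2^2$, the ratio $r=\|h_T\|_1/\|h_{T^c}\|_1$ satisfies $r^2\le C_2^2(r+1)$. Hence $\rho_X(1,\delta)\le C_2^2+1$. This holds for every $\delta<\delta_0$, so Lemma 5 and (N1) give (i).

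For (ii), take an integer $s\ge9C_2^2$ and put $t=2s$. If $\delta_{tk}\le\delta$, we can use (15) with $sk$ in place of $k$. For every $|T|\le k$ it yields

$$\|h_T\|_1\le\sqrt k\,\|h_T\|_2\le\frac{C_2}{\sqrt s}\|h\|_1\le\frac13\|h\|_1 .$$

Thus (4) holds with $q=1$ and $\rho=1/2$, and (N1) gives (ii). ■

For Theorem 4 we need a comparison principle. All random vectors below are uniformly distributed on finite lists, with repetitions allowed.

**Lemma 8** *Suppose that $\rho_X(q,\delta)<\infty$ for some $q$ and some $\delta>0$. For each $\Lambda\geq1$ there is $C$ with the following property. If random vectors $V,V'$ in $X$ satisfy*

$$\mathbb Ef(V')^2\le\mathbb Ef(V)^2,\qquad\mathbb Ef(V)^4\le\Lambda\big(\mathbb Ef(V)^2\big)^2\qquad\text{for all }f\in X^*,$$

*then $\mathbb E\|V'\|^q\le C\,\mathbb E\|V\|^q$.*

**Proof.** By repetition we may assume that both lists have the same length $k$. Choose an integer $L$ with $1+\sqrt{2L\Lambda}\le\delta L$. Let $h\in X^{(L+1)k}$ consist of the list for $V'$ followed by $L$ copies of the list for $V$. Put $\mathcal N=\{(f(h_j))_j:f\in X^*\}$.

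Let $v=(f(h_j))_j$ and $\sigma^2=\mathbb Ef(V)^2$. Then $\|v\|_2^2\ge Lk\sigma^2$. For $|S|\le2k$, the Cauchy–Schwarz inequality gives

$$\|v_S\|_2^2\le k\sigma^2+\sqrt{2k}\,\sqrt{Lk\Lambda\sigma^4}\le\delta\|v\|_2^2 .$$

So the orthogonal projection of a $2k$-sparse unit vector onto $\mathcal N$ has squared length at most $\delta$. If the rows of $\Phi$ form an orthonormal basis of $\mathcal N^\perp$, then $\delta_{2k}(\Phi)\le\delta$. Also $\Phi h=0$, because every $f\in X^*$ annihilates the entries of $\Phi h$. Now (4) gives the result with $C=L\rho_X(q,\delta)^q$. ■

**Proof of Theorem 4.** Suppose that $\delta_*(X)>0$. By (6), Lemma 8 applies. Given nonzero $x_1,\dots,x_r\in X$, take $V=\sum\xi_ix_i$, for which $\Lambda=3$. Let $V'=x_i/\sqrt{p_i}$ with probability $p_i$, where the $p_i$ are positive rationals with sum $1$. Then $\mathbb Ef(V')^2=\mathbb Ef(V)^2$ for all $f$. Letting $p_i\to\|x_i\|^2/\sum_j\|x_j\|^2$, we obtain

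$$\Big(\sum\|x_i\|^2\Big)^{q/2}\le C\,\mathbb E\|V\|^q\le C(\mathbb E\|V\|)^q .$$

Hence $X$ has cotype 2.

(i) Let $X$ be a Banach lattice of cotype 2. By [13, Theorem 1.f.16] it is 2-concave. That is, there is $M$ such that $(\sum\|x_i\|^2)^{1/2}\le M\|(\sum|x_i|^2)^{1/2}\|$ for all finite families. An inequality between continuous, positively homogeneous functions of degree one in real variables remains true for elements of a Banach lattice [13, Theorem 1.d.1]. Applied to (3), this shows that every null vector $h$ satisfies

$$\Big(\sum_{i\in T}|h_i|^2\Big)^{1/2}\le\frac{c_\delta}{\sqrt k}\sum_{j\notin T}|h_j| .$$

Taking norms, we get $\|h_T\|_1\le\sqrt k\|h_T\|_2\le Mc_\delta\|h_{T^c}\|_1$. This holds for every $\delta<1$, so $\delta_*(X)=1$ by (6).

(ii) A space isomorphic to $\ell_2$ has $\delta_*=1$, by (i) and Theorem 3. Conversely, suppose that $\delta_*(X)>0$. We use random signs on rows and columns, in the spirit of Gordon and Lewis [10]. Let $d$ be a power of $2$, and let $H$ be the normalized $d\times d$ Walsh–Hadamard matrix. For $a\in\mathbb R^d$ put

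$$V_a=D_1HD_2\operatorname{diag}(a)HD_3,$$

where $D_1,D_2,D_3$ are independent diagonal matrices of random signs. Then $\|V_a\|_X=\|\operatorname{diag}(a)\|_X$, and for every $d\times d$ matrix $F$,

$$\mathbb E\langle F,V_a\rangle^2=\|F\|_F^2\|a\|_2^2/d^2 .$$

Bonami's inequality [15, Chapter 9] states that $\mathbb EP^4\le9^l(\mathbb EP^2)^2$ for a polynomial $P$ of degree $l$ in independent signs. So Lemma 8 applies, with $\Lambda=9^3$, to $V_a$ and $V_b$ whenever $\|a\|_2=\|b\|_2$. Take $b=\|a\|_2e_1$ and use the lemma in both directions. It follows that $\|\operatorname{diag}(a)\|_X$ is equivalent to $\|a\|_2$, with constants independent of $d$. ■

## 4 Remarks

**Remark 4.1** *The uniformity in Definition 2 is essential. If $k$ is fixed, the second case in the proof of Lemma 5, with $R=k+1$, gives an exponent $q_0(k,\delta)>0$ that works for every Banach space, for each $\delta<1$. Theorem 2 concerns exponents that are independent of $k$, as are those obtained in [11] and [16].*

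**Remark 4.2** *Theorem 2 can be read as a statement about finitely many measurement vectors. For any norm on $\mathbb R^r$, John's theorem and Lemma 5 give*

$$\rho_X(q,\delta)\le\sqrt r\,\rho_{\ell_2}(q,\delta)\le C\sqrt r\,\lambda^{1/q}.$$

*So $q_0=c(\delta)/\log(2r)$ is always admissible. For the finite-dimensional norms $E_\nu$, the best $q_0$ stays bounded away from zero as $\nu\to\infty$ when $\delta<\delta_0$, and tends to zero when $\delta\ge\delta_0$.*

**Remark 4.3** *By Theorem 4, $\delta_*(\ell_p)=1$ for $1\le p\le2$ and $\delta_*(\ell_p)=0$ for $p>2$. The Schatten classes $S_p$ with $1\le p<2$, which include the nuclear norm, have cotype 2 [18], and yet $\delta_*(S_p)=0$. The spaces in Theorem 2 also have cotype 2. Thus $\delta_*$ takes every value in $[0,1]$ on spaces of cotype 2.*

**Remark 4.4** *Cahill, Chen and Wang [2] showed that a matrix can have the null space property although no matrix with the same null space has a good restricted isometry constant. Lemma 7 is an obstruction of a related kind. It applies to all matrices, whatever their null space, and it locates the constant to within $14\varepsilon$.*

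**Remark 4.5** *The spaces in Theorem 2 depend on random choices. We do not have an explicit space with $0<\delta_*(X)<1$, nor a description of $\delta_*(X)$ by classical invariants for general $X$.*

## References

[1] B. Adcock, S. Brugiapaglia, N. Dexter and S. Moraga, Near-optimal learning of Banach-valued, high-dimensional functions via deep neural networks, arXiv:2211.12633.

[2] J. Cahill, X. Chen and R. Wang, The gap between the null space property and the restricted isometry property, Linear Algebra Appl. 501 (2016), 363–375.

[3] T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014), 122–132.

[4] E. Candès and T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005), 4203–4215.

[5] J. Chen and X. Huo, Theoretical results on sparse representations of multiple-measurement vectors, IEEE Trans. Signal Process. 54 (2006), 4634–4643.

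[6] A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, J. Amer. Math. Soc. 22 (2009), 211–231.

[7] K. Davidson and S. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

[8] M. Davies and R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55 (2009), 2203–2214.

[9] E. Gluskin, Diameter of the Minkowski compactum is approximately equal to $n$, Funct. Anal. Appl. 15 (1981), 57–58.

[10] Y. Gordon and D. R. Lewis, Absolutely summing operators and local unconditional structures, Acta Math. 133 (1974), 27–48.

[11] M. J. Lai and L. Y. Liu, A new estimate of restricted isometry constants for sparse solutions, preprint, 2011.

[12] M. J. Lai and Y. Liu, The null space property for sparse recovery from multiple measurement vectors, Appl. Comput. Harmon. Anal. 30 (2011), 402–406.

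[13] J. Lindenstrauss and L. Tzafriri, Classical Banach Spaces II, Springer, 1979.

[14] D. Needell and J. Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples, Appl. Comput. Harmon. Anal. 26 (2009), 301–321.

[15] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[16] Q. Sun, Recovery of sparsest signals via $\ell^q$-minimization, Appl. Comput. Harmon. Anal. 32 (2012), 329–341; arXiv:1005.0267.

[17] S. Szarek, The finite dimensional basis problem with an appendix on nets of Grassmann manifolds, Acta Math. 151 (1983), 153–179.

[18] N. Tomczak-Jaegermann, The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$, Studia Math. 50 (1974), 163–182.

[19] J. Tropp, Algorithms for simultaneous sparse approximation. Part II: convex relaxation, Signal Processing 86 (2006), 589–602.

[20] R. Zhang and S. Li, Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization, Appl. Comput. Harmon. Anal. 47 (2019), 566–584.
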